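# A certificate of global optimality for moving average likelihoods, and the moving average sieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonconvex problem of fitting a moving average whose order $q$ grows with the sample size $n$. For arbitrary data, an invertible solution of the Whittle likelihood equations is shown to be the unique global optimum if a tapered, one-sided Fourier sum of its residual autocorrelations is bounded by some $\tau<1/2$. The taper must be long enough in terms of $\tau$ and the memory of the fit. The threshold $1/2$ is sharp.

We apply this certificate to short-range dependent, possibly nonlinear processes with four moments and a positive spectral density. With probability tending to one, scoring iterations started at the banded autocovariance estimator converge to the global optimum at nearly linear cost. This holds for all sufficiently large orders up to $o(n^{1/2})$, and up to $o(n/\log^3 n)$ for Gaussian processes. We obtain operator norm rates, a moving average version of Baxter's inequality, and a sieve bootstrap valid for the mean. For a smaller polynomial range of orders, the exact Gaussian likelihood also has a unique maximizer.

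**Keywords:** Autocovariance matrix; moving average; Whittle likelihood; global optimization; flat-top taper; sieve bootstrap.

## 1. INTRODUCTION

Suppose that $X_1,\dots,X_n$ are observed from a stationary process with mean $\mu$ and autocovariances $\gamma_k$. We wish to estimate $\Sigma_n=[\gamma_{i-j}]_{i,j=1}^n$, and to resample the series, by maximizing the likelihood of an MA($q$) model with $q$ large.

For autoregressions this programme is classical. The Yule–Walker equations are linear, the approximation error is controlled by the inequality of Baxter (1962), and the statistical theory is due to Berk (1974), Kreiss (1992) and Bühlmann (1997), among others. McMurry and Politis (2010, Section 5) observed that the moving average counterpart was missing, and attributed this in part to the infeasibility of numerical optimization at large orders. They proposed the linear process bootstrap, built on a tapered estimate of $\Sigma_n$, as a substitute.

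Many methods avoid the likelihood: see Durbin (1959), Brockwell and Davis (1988), Stoica *et al.* (2000) and McElroy and Roy (2018). McMurry and Politis (2018) and Krampe *et al.* (2018) obtain moving average bootstraps by factorizing a nonparametric estimate.

For the likelihood itself, the fixed-order theory is in Hannan (1973). Åström and Söderström (1974) showed that the limiting criterion of a correctly specified model has no false local optima. Uniqueness can fail under misspecification (Kabaila, 1983). In finite samples there are multiple critical points (Améndola and Riffo, 2026), and standard ARMA software often misses the maximum (Wheeler and Ionides, 2023). Entropy methods give integrated error bounds over suitably bounded sieves (Dahlhaus and Polonik, 2006), but neither uniqueness nor an algorithm. The convexity theory of Zwiernik *et al.* (2017) requires more independent replicates than the dimension of the matrix, whereas a time series supplies one.

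We show that global optimality can be read from the residuals, with constants that do not depend on the order. The quantity to inspect is a tapered autocorrelation sum of the kind used by McMurry and Politis (2010). It follows that, under their assumptions with four moments, the Whittle likelihood can be maximized globally in nearly linear time. To our knowledge, uniqueness and efficient global maximization have not previously been established for growing orders.

Section 2 states the certificate. Section 3 treats the sieve estimator of $\Sigma_n$, Section 4 the exact Gaussian likelihood, and Section 5 the bootstrap. Proofs are collected in Section 6.

## 2. A CERTIFICATE OF GLOBAL OPTIMALITY

We write $z=e^{i\omega}$, and $\int w$ for the mean of $w$ over $[-\pi,\pi]$. Let $\mathcal T_q$ be the trigonometric polynomials of degree at most $q$, and let $\mathcal F_q$ consist of those that are even, nonnegative and not identically zero. Up to the factor $2\pi$, these are all the MA($q$) spectral densities, including those with unit roots. Each has the form
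$$f=\sigma^2|\theta|^2,\qquad \theta(z)=\prod_{k=1}^q(1-\zeta_kz),\qquad |\zeta_k|\le1 .$$

Let $\hat\gamma_k=n^{-1}\sum_{t=1}^{n-|k|}(X_t-\bar X)(X_{t+|k|}-\bar X)$, and let $I=\sum_{|k|<n}\hat\gamma_kz^k$ be the periodogram. Whittle's estimator minimizes
$$W(f)=\int\Big(\log f+\frac If\Big)\tag{1}$$
over $\mathcal F_q$. Equivalently, $\theta$ minimizes the sum of squares of the residuals obtained by passing the centred, zero-padded data through the filter $1/\theta$. For autoregressions the same criterion gives the Yule–Walker estimator. In this section $I$ may be any continuous, even, nonnegative function.

A strictly positive $f_1\in\mathcal F_q$ is a critical point of $W$ if
$$\int\frac{I-f_1}{f_1^2}\,u=0\qquad\text{for all }u\in\mathcal T_q.\tag{2}$$
Then $\varrho_k=\int (I/f_1)z^{-k}$ satisfies $\varrho_0=1$. When $I$ is the periodogram, the $\varrho_k$ are the autocorrelations of the residuals.

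Write $f_1=\sigma_1^2|\theta_1|^2$ with $\theta_1=\prod_{k=1}^q(1-\alpha_kz)$ and $|\alpha_k|<1$. We measure the memory of the fit by
$$L=\max_\omega\sum_{k=1}^q\frac{1-|\alpha_k|^2}{|1-\alpha_kz|^2}.$$
The sum equals $q-2\operatorname{Re}(z\theta_1'/\theta_1)$ and has mean $q$. Bernstein's inequality therefore gives
$$q\le L\le q\{1+2(\max f_1/\min f_1)^{1/2}\}.\tag{3}$$

**DEFINITION 1.** Let $\kappa(x)=\min\{1,(2-|x|)_+\}$ be the trapezoidal taper of Politis and Romano (1995). For an integer $l\ge1$, put
$$\tau_l=\max_\omega\Big|\sum_{k\ge1}\kappa(k/l)\varrho_ke^{ik\omega}\Big|,\qquad \tau_\infty=\sup_{|z|<1}\Big|\sum_{k\ge1}\varrho_kz^k\Big| .$$

**THEOREM 1.** *Let $q\ge1$, and let $f_1\in\mathcal F_q$ be strictly positive and satisfy (2).*

*[i] If $\tau_\infty<1/2$, then for every $f\in\mathcal F_q$,*
$$W(f)-W(f_1)\ge(1-2\tau_\infty)\int\Big(\frac{f_1}f-1-\log\frac{f_1}f\Big).$$

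*[ii] For each $\tau<1/2$ there is a constant $K(\tau)$, depending only on $\tau$, with the following property. If $\tau_l\le\tau$ for some $l\ge K(\tau)L$, then $f_1$ is the unique minimizer of $W$ over $\mathcal F_q$.*

*[iii] The threshold is sharp for every $q$. There is a periodogram and a critical point with $\tau_l=1/2$ for $4q\le l\le\infty$ that is not the unique minimizer. Given $\tau>1/2$, there is also an example with $\tau_l\le\tau$ for these $l$ in which the critical point is not even a local minimizer.*

**REMARK 1.** Part [i] is explicit and suits a smooth $I$, such as a true spectral density or a nonnegative lag-window estimate. It forces $I<2f_1$ at every frequency, which cannot be expected of a raw periodogram. Tapering removes this obstacle, as it does in the estimation of $\Sigma_n$. We have not evaluated $K(\tau)$. The theorem does not exclude other, inferior, critical points.

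## 3. THE MOVING AVERAGE SIEVE ESTIMATOR

We use the physical dependence measure of Wu (2005). Let $X_t$ be a fixed measurable function of $(\dots,\epsilon_{t-1},\epsilon_t)$, where the $\epsilon_t$ are iid. Let $\delta_p(t)$ be the $L^p$ norm of the change in $X_t$ when $\epsilon_0$ is replaced by an independent copy.

**ASSUMPTION A.** For some $p\ge4$, $E|X_0|^p<\infty$ and $\sum_{t\ge0}\delta_p(t)<\infty$. The function $f_0=\sum_k\gamma_kz^k$ is strictly positive.

For $p=4$ these are the conditions on the process in Theorem 5 of McMurry and Politis (2010). They imply $\sum|\gamma_k|<\infty$. By the Wiener–Lévy theorem, $f_0=\sigma_0^2|\psi|^2$, where the Wold filter $\psi=1+\sum_{j\ge1}\psi_jz^j$ and its reciprocal have summable coefficients. Put
$$r_n(q)=q^{2/p}(q/n)^{1/2}.$$
For a Gaussian process one may instead take $r_n(q)=\{q\log(2q)/n\}^{1/2}$.

We solve (2) by Fisher scoring, as Anderson (1973) did for linear covariance structures. Start from $f^{(0)}=1$, and define $f^{(j+1)}\in\mathcal T_q$ by the Toeplitz system
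$$\int\frac{I-f^{(j+1)}}{(f^{(j)})^2}\,u=0\qquad\text{for all }u\in\mathcal T_q.\tag{4}$$
The first iterate is $\sum_{|k|\le q}\hat\gamma_kz^k$, which is the banded estimator of Wu and Pourahmadi (2009).

Let $\Sigma_n(w)=[\int wz^{t-s}]_{s,t=1}^n$, so that $\Sigma_n=\Sigma_n(f_0)$. Let $\rho(\cdot)$ denote the operator norm.

**THEOREM 2.** *Let Assumption A hold. Suppose that either $\bar q_n=o(n^{1/2})$ or $r_n(\bar q_n)\log(2\bar q_n)\to0$. There are constants $q_0$ and $C$, depending only on $f_0$, such that with probability tending to one the following hold simultaneously for $q_0\le q\le\bar q_n$.*

*[i] $W$ has a unique minimizer $\hat f_q$ over $\mathcal F_q$. It satisfies $\hat f_q\ge\frac12\min f_0$, and it meets the condition of Theorem 1[ii] with $\tau=1/4$.*

*[ii] The iterates (4) satisfy $\|f^{(j)}-\hat f_q\|_\infty\le C2^{-j}$. Uniform accuracy $\eta\in(0,1)$ is reached in $O\{n\log n+q\log^3(n/\eta)\}$ arithmetic operations.*

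*Moreover, along any deterministic sequence of orders in this range,*
$$\rho\{\Sigma_n(\hat f_q)-\Sigma_n\}+\rho\{\Sigma_n(\hat f_q)^{-1}-\Sigma_n^{-1}\}=O_P\Big\{r_n(q)+\sum_{k>q}|\gamma_k|\Big\},\tag{5}$$
*and $\|\hat f_q-f_0\|_\infty$ obeys the same bound.*

**REMARK 2.** For $p=4$, the range $q=o(n^{1/2})$ and the rate (5) match those proved for tapering by McMurry and Politis (2010). The matrix $\Sigma_n(\hat f_q)$ is also banded, Toeplitz and positive definite without any eigenvalue correction.

For Gaussian data the range extends to $q=o(n/\log^3n)$. If in addition $|\gamma_k|=O(k^{-s-1})$ for some $s>0$, the choice $q\asymp(n/\log n)^{1/(2s+1)}$ gives the rate $(\log n/n)^{s/(2s+1)}$. This is the rate that Cai *et al.* (2013) show to be minimax.

The same argument at the population level gives an analogue of Baxter's inequality. Here even the uniqueness of the best approximation needs proof.

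**COROLLARY 1.** *Let $\sum|\gamma_k|<\infty$ and $f_0>0$. For all large $q$, the criterion (1) with $I=f_0$ has a unique minimizer $\sigma_q^2|\theta_q|^2$ over $\mathcal F_q$. With $C$ depending only on $f_0$, its coefficients satisfy*
$$\sum_{j=1}^q|\theta_{q,j}-\psi_j|\le C\sum_{j>q}|\psi_j| .$$

## 4. THE EXACT GAUSSIAN LIKELIHOOD

Let $x=(X_1-\bar X,\dots,X_n-\bar X)^{\mathsf T}$. The exact Gaussian estimator minimizes
$$\ell(f)=\log\det\Sigma_n(f)+x^{\mathsf T}\Sigma_n(f)^{-1}x .$$
Again we place no restriction on the roots or on the size of $f$.

**THEOREM 3.** *Let Assumption A hold. Let $q\to\infty$ with $q\le n^a$ for some $a<p/(2p+8)$; for a Gaussian process any $a<1/2$ is allowed. With probability tending to one, $\ell$ has a unique minimizer $\check f_q$ over $\mathcal F_q$, and*
$$\|\check f_q-\hat f_q\|_\infty=O_P(q^2/n).$$
*In particular, $\rho\{\Sigma_n(\check f_q)-\Sigma_n\}\to_P0$.*

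We do not know whether uniqueness for $\ell$ extends to the whole range of Theorem 2.

## 5. THE MOVING AVERAGE SIEVE BOOTSTRAP

The likelihood-based scheme that McMurry and Politis (2010) set aside can now be carried out.

1. Choose an order $\hat q$, possibly from the data, and compute $\hat f_{\hat q}=\hat\sigma^2|\hat\theta|^2$.
2. Compute $\hat e_t=X_t-\bar X-\sum_{j=1}^{\hat q}\hat\theta_j\hat e_{t-j}$ for $1\le t\le n$, with zero starting values.
3. Standardize these residuals to mean zero and variance one, and draw $Z_t^*$ from them independently with replacement.
4. Put $Y_t^*=\hat\sigma\sum_{j=0}^{\hat q}\hat\theta_jZ_{t-j}^*$.

Following Kreiss *et al.* (2011), define the companion process $\tilde Y_t=\sigma_0\sum_{j\ge0}\psi_j\tilde Z_{t-j}$. The $\tilde Z_t$ are iid with the marginal law of the standardized Wold innovations of $X$.

**THEOREM 4.** *Under the conditions of Theorem 2, suppose that $\hat q\le\bar q_n$ and $\hat q\to_P\infty$. Given the data, $Y^*$ and $\tilde Y$ can be coupled so that*
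$$\rho\big[\operatorname{cov}^*\{(Y_t^*-\tilde Y_t)_{t=1}^n\}\big]\to_P0 .$$
*Consequently,*
$$\sup_s\big|P^*[n^{1/2}\bar Y^*\le s]-P[n^{1/2}(\bar X-\mu)\le s]\big|\to_P0 .$$

## 6. TECHNICAL PROOFS

We use standard facts on the Hardy spaces $H^2$ and $H^\infty$ of the disc, including the classical device of damping by an outer function; see Garnett (1981). From here on, primes on functions of $\omega$ denote derivatives in $\omega$. Throughout the proof of Theorem 1, unsubscripted constants $c,C$ are absolute.

Put
$$J=\frac I{f_1},\qquad D=\sum_{k\ge1}\varrho_kz^k,\qquad B(z)=\frac{z^q\theta_1(1/z)}{\theta_1(z)},\qquad \mathcal Y=\{Y:BY\in H^\infty\}.$$
Then $J=1+D+\bar D$, and $B$ is a finite Blaschke product. The space $\mathcal Y$ contains $H^\infty$ and is closed under multiplication by $H^\infty$.

**LEMMA 1.** *If $f\in\mathcal F_q$, then $f/f_1\in\mathcal Y$. If $Y\in\mathcal Y$, then $\int DY=0$.*

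**PROOF OF LEMMA 1.** First, $Bf/f_1=z^qf/(\sigma_1\theta_1)^2\in H^\infty$. By (2), $(I-f_1)/f_1^2=h+\bar h$ with $h\in z^{q+1}H^2$. Since $f_1h\in zH^2$, we have $D=f_1h$. Hence $D/B=(\sigma_1\theta_1)^2z^{-q}h\in zH^2$, and $\int(D/B)(BY)=0$. □

For $1\le T\le\infty$, define
$$\chi(t)=\begin{cases}e^{-t},&t\ge-T,\\ e^T(1-T-t),&t<-T,\end{cases}\qquad\varphi(t)=\chi(t)-1+t .$$
Then $0<\chi(t)\le e^{-t}$, the function $\varphi$ is convex, and $\varphi(t)\ge\min(t^2,|t|)/3$. Put $c_T=\{1-(1+T)e^{-T}\}^{-1}$ and $c_\infty=1$.

**LEMMA 2.** *Let $f\in\mathcal F_q$ be strictly positive, and let $U=\log(f/f_1)$. There is a function $Z$ with $\chi(U)-Z\in\mathcal Y$ such that*
$$\|Z\|_1\le c_T\int\varphi(U),\qquad W(f)-W(f_1)\ge\int\varphi(U)+2\operatorname{Re}\int DZ .$$

**PROOF OF LEMMA 2.** Let $g$ be the outer function with $|g|^2=\chi(U)$ and $g(0)>0$. Set
$$Z=|g|^2-2g+g^2e^U=\frac g{\bar g}\big[(\bar g-1)^2-\{1-\chi(U)e^U\}\big].$$
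Lemma 1 shows that $\chi(U)-Z\in\mathcal Y$. Since $g(0)=\exp\{\frac12\int\log\chi(U)\}\ge1+\frac12\int\log\chi(U)$,
$$\|g-1\|_2^2=\int\chi(U)-2g(0)+1\le\int\{\chi(U)-1-\log\chi(U)\}.$$
Thus $\|Z\|_1\le\int\{\chi(U)-\log\chi(U)-\chi(U)e^U\}$. This integrand equals $\varphi(U)$ where $U\ge-T$. Elsewhere it is at most $\chi(U)$, and $\chi(U)\le c_T\varphi(U)$ because $1-U\le(1+T)e^{-T}\chi(U)$.

Finally, $J\ge0$ and $\int J=1$ give
$$W(f)-W(f_1)=\int\{U+J(e^{-U}-1)\}\ge\int\varphi(U)+2\operatorname{Re}\int D\chi(U).$$
By Lemma 1, $\chi(U)$ may be replaced by $Z$ in the last integral. □

**PROOF OF THEOREM 1[i] AND [iii].** For positive $f$, part [i] is Lemma 2 with $T=\infty$. For general $f$, apply this to $f+t$ and let $t\downarrow0$, using monotone convergence and Fatou's lemma.

For [iii], let $0\le s\le1/6$ and
$$I=1-(1+2s)\cos2q\omega+2s\cos4q\omega=(1-\cos2q\omega)(1-2s-4s\cos2q\omega).$$
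This function is nonnegative and vanishes at zero. By the Fejér–Riesz theorem it is the periodogram of a centred series. The constant $f_1=1$ satisfies (2), and $\tau_l=1/2+2s$ for $l\ge4q$. For $|t|<1$,
$$W(|1+tz^q|^2)=\frac{1-(1+2s)t^2+2st^4}{1-t^2}=W(1)-2st^2 .$$
Take $s=0$ for the first assertion and a small $s>0$ for the second. □

For part [ii], split $D=D_{\rm lo}+D_{\rm hi}$, where $D_{\rm lo}=\sum_{k\ge1}\kappa(k/l)\varrho_kz^k$. Lemma 2 handles $D_{\rm lo}$. We shall show that $D_{\rm hi}$ nearly annihilates both smooth functions and members of $\mathcal Y$, and that $Z$ is a sum of two such functions.

Put $y=1/(10L)$ and $r=1-y$. For $f=\sigma^2\prod_k|1-\zeta_kz|^2$, define the positive harmonic function
$$b(z)=\sum_{k=1}^q\frac{1-|\zeta_kz|^2}{|1-\zeta_kz|^2}.$$
Define $b_1$ in the same way from the $\alpha_k$. Then $b_1\le L$ in the disc, and $1-|\alpha_k|\ge1/L$. Summing over the factors of $B$ gives $1-|B(z)|^2\le(1-|z|^2)b_1(z)$. Hence
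$$|B(z)|\ge1/2\qquad(r\le|z|\le1).\tag{6}$$

**LEMMA 3.** *Suppose that $\tau_l\le1/2$. If $R$ is periodic with a Lipschitz derivative and $Y\in\mathcal Y$, then*
$$\Big|\int D_{\rm hi}R\Big|\le Cl^{-2}\|R''\|_1,\qquad\Big|\int D_{\rm hi}Y\Big|\le C(L/l)^2\|Y\|_1 .$$

**PROOF OF LEMMA 3.** The Fejér mean of $J$ of degree $l$ equals that of $1+2\operatorname{Re}D_{\rm lo}$, so it is at most 2. Since $J\ge0$, its integral over any arc of length $1/l$ is at most $C/l$.

Let $a(t)=\{1-\kappa(t)\}t^{-2}1_{\{t>0\}}$ and $G=l^{-2}\sum_ka(k/l)\varrho_kz^k$, so that $D_{\rm hi}=-G''$. The function $a$ is continuous and integrable, with a derivative of bounded variation. Its Fourier transform at $s$ is therefore $O\{(1+s^2)^{-1}\}$. Poisson summation gives
$$\Big|\sum_ka(k/l)e^{ik\omega}\Big|\le\frac{Cl}{1+l^2\omega^2}\qquad(|\omega|\le\pi).$$
Convolving with $J$ yields $\|G\|_\infty\le Cl^{-2}$. Two integrations by parts prove the first bound.

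Cauchy's estimates give $|D_{\rm hi}|\le C(L/l)^2$ on $|z|=r$. By (6), the mean of $D_{\rm hi}(BY)/B$ is the same on this circle as on the unit circle. Since $\int|(BY)(rz)|\le\|Y\|_1$, the second bound follows. □

**LEMMA 4.** *Let $0<\varepsilon\le1$ and $T<\infty$. Suppose that $f\in\mathcal F_q$ has $|\zeta_k|\le1-\varepsilon y$ for all $k$. Put $U=\log(f/f_1)$ and $\mathcal E=\int\min(U^2,|U|)$.*

*[i] The number $N$ of indices with $|\zeta_k|\ge r$ satisfies $yN\le C\mathcal E$.*

*[ii] There is a function $R$ with a Lipschitz derivative such that $\chi(U)-R\in\mathcal Y$ and*
$$\|R\|_1+L^{-2}\|R''\|_1\le C_{\varepsilon,T}\,\mathcal E .$$

**PROOF OF LEMMA 4.** Let $m(\omega)$ and $M(\omega)$ be the Poisson integrals of $|U|$ and of $\min(U^2,|U|)$ at $re^{i\omega}$. Then
$$\int M=\mathcal E,\qquad M\le CL\mathcal E,\qquad m\le M^{1/2}+M.\tag{7}$$

*Step 1: the roots.* The harmonic extension of $U$ satisfies $s\,\partial_sU(se^{i\omega})=(b_1-b)(se^{i\omega})$. Differentiating the Poisson kernel gives
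$$b(re^{i\omega})\le L+CLm(\omega).\tag{8}$$

Let $N(\omega)$ count the indices with $|\zeta_k|\ge r$ and $|\omega+\arg\zeta_k|\le y$, modulo $2\pi$. For such an index, $d=1-r|\zeta_k|$ lies in $[y,2y]$, and its contribution to $b(re^{i\omega})$ is at least $d/(d^2+y^2)\ge4L$. By (8), $m(\omega)\ge cN(\omega)$. Since $N(\omega)$ is an integer, (7) then gives $M(\omega)\ge cN(\omega)$. Integration proves [i].

Direct differentiation gives
$$|U''|\le2\sum_k|1-\zeta_kz|^{-2}+2\sum_k|1-\alpha_kz|^{-2}.$$
The second sum is at most $L^2$. For the first, use $|1-r\zeta_kz|\le(2/\varepsilon)|1-\zeta_kz|$ and $1-|r\zeta_k|^2\ge y$. With (7) and (8), this yields
$$|U''|\le C_\varepsilon L^2(1+M).\tag{9}$$

*Step 2: a local bound for $v=f/f_1-1$.* The rational function $v$ is analytic for $r\le|z|\le1/r$, and $|v(1/\bar z)|=|v(z)|$. We claim that
$$|v(w)|\le CM(\omega)^{1/2}e^{CM(\omega)}\qquad\text{if }|w-e^{i\omega}|\le y/2.\tag{10}$$

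Since $Bv\in H^\infty$, (6) shows that for $r\le|\xi|<1$, $\log|v(\xi)|$ is at most $\log2$ plus the Poisson integral of $\log|v|$ at $\xi$. Reflection gives the corresponding bound outside the unit circle. Average over the disc $|\xi-w|\le y/2$ and use subharmonicity to obtain
$$\log|v(w)|\le\log2+\int\nu\log|v| .$$
Here $\nu(t)$ is the average over that disc of $\big|1-|\xi|^2\big|/|\xi-e^{it}|^2$, so $\int\nu=1$.

This kernel is at most $3/|\xi-e^{it}|$, so $\nu\le C/y$. Also $\nu(t)\le Cy/|t-\omega|^2$ for $4y\le|t-\omega|\le\pi$. Thus $\nu$ is at most a constant times the Poisson kernel at $re^{i\omega}$. On the circle, $|v|\le|U|e^{|U|}$. Jensen's inequality therefore gives $|v(w)|\le Cm(\omega)e^{Cm(\omega)}$, and (10) follows from (7).

By Cauchy's estimates, $|v^{(j)}|\le CL^jM^{1/2}e^{CM}$ for $j\le2$. Fix an absolute $M_0\in(0,1)$ such that the right side of (10) is at most $1/2$ when $M\le M_0$. At such points $U=\log(1+v)$ extends analytically to the disc in (10). Hence, for $j\le2$,
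$$|U^{(j)}|\le CL^jM^{1/2},\qquad|(v-U)^{(j)}|\le CL^jM\qquad\text{on }\{M\le M_0\}.\tag{11}$$

*Step 3: damping.* Let $\mathcal H$ be the analytic function with $\operatorname{Re}\mathcal H=M$ on the circle and $\mathcal H(0)=\mathcal E$. It is the Herglotz integral of $\min(U^2,|U|)$ evaluated at $rz$. Differentiating that kernel gives $|\mathcal H^{(j)}|\le CL^jM$ for $j=1,2$.

Let $\Phi=e^{-A\mathcal H}$, where $A$ is a large absolute constant. Then $|\Phi|=e^{-AM}\le1$, and
$$\|1-\Phi\|_2^2\le2\{1-\Phi(0)\}\le2A\mathcal E.\tag{12}$$
Define
$$R=\chi(U)-1+v\Phi=\varphi(U)+(v\Phi-U).$$
Clearly $\chi(U)-R\in\mathcal Y$.

By the choice of $A$, we have $|v^{(j)}\Phi|\le CL^j$ for $j\le 2$ and $|(v\Phi)''-v''\Phi|\le CL^2M$ everywhere. Using (11) on $\{M\le M_0\}$ and (9) on its complement,
$$|v\Phi-U|+L^{-2}|(v\Phi-U)''|\le C_\varepsilon M+CM^{1/2}|1-\Phi|+\min(U^2,|U|).$$
By (7), (12) and the Cauchy–Schwarz inequality, the integral of the right side is at most $C_\varepsilon\mathcal E$.

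It remains to treat $\varphi(U)$, whose integral is at most $C_T\mathcal E$. Its second derivative, $\varphi''(U)U'^2+\varphi'(U)U''$, has integral zero, and the first summand is nonnegative. Therefore
$$\|\{\varphi(U)\}''\|_1\le2\int|\varphi'(U)U''|\le C_{\varepsilon,T}L^2\mathcal E,$$
by (9), (11) and $|\varphi'(t)|\le e^T\min(1,|t|)$. □

**PROOF OF THEOREM 1[ii].** Choose a finite $T$ for which $c_0=(1-2\tau c_T)/2$ is positive. Let $f\in\mathcal F_q$. Whenever $|\zeta_k|>1-\varepsilon y$, put $s_k=(1-\varepsilon y)/|\zeta_k|$ and replace the factor $|1-\zeta_kz|^2$ by $s_k^{-1}|1-s_k\zeta_kz|^2$. Call the result $\tilde f$; it belongs to $\mathcal F_q$. The identity
$$|1-sw|^2-s|1-w|^2=(1-s)(1-s|w|^2)$$
shows that $\tilde f\ge f$.

Apply Lemmas 2 and 4 to $\tilde f$. By Lemma 4[i],
$$0\le\int\log(\tilde f/f)\le2\varepsilon yN\le C\varepsilon\mathcal E .$$
Fix $\varepsilon$ so that the last bound is at most $c_0\mathcal E/6$.

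Since $Z-R\in\mathcal Y$, Lemma 3 gives
$$\Big|\int DZ\Big|\le\tau\|Z\|_1+\Big|\int D_{\rm hi}R\Big|+\Big|\int D_{\rm hi}(Z-R)\Big|\le\{\tau c_T+C_{\varepsilon,T}(L/l)^2\}\int\varphi(U).$$
Choose $K(\tau)$ so that $2C_{\varepsilon,T}K(\tau)^{-2}\le c_0$. Lemma 2 then gives $W(\tilde f)-W(f_1)\ge c_0\mathcal E/3$, and so
$$W(f)\ge\int\log f+\int I/\tilde f\ge W(f_1)+c_0\mathcal E/6.\tag{13}$$
If $\mathcal E=0$, then $\tilde f=f_1$ and $N=0$. No root was moved, and hence $f=f_1$. □

We turn to Theorem 2. Constants may now depend on $f_0$ and, in probabilistic bounds, on the law of the process. Fourier truncation is not uniformly bounded in the supremum norm, so we first construct better norms.

Let $Q$ be the power of two in $[q,2q)$. For an integer interval $S$, let $P_S$ be the Fourier projection onto the frequencies in $S$, and put $P_q=P_{[-q,q]}$. Call $S$ *short* if $|S|\le3Q$. Let $\Lambda=C\log(2Q)\ge1$ bound the norms of all short projections on $L^\infty$. Let $\|w\|_A$ be the sum of the moduli of the Fourier coefficients of $w$. For continuous $w$, define
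$$\|w\|_\circ=\max\Big(\|w\|_\infty,\sup_{S\text{ short}}\|P_Sw\|_\infty\Big),\qquad \|w\|_*=\inf_{w=w_1+w_2}\big(\|w_1\|_A+\Lambda\|w_2\|_\circ\big).$$
Then $\|w\|_\infty\le\|w\|_\circ\le\|w\|_*\le\|w\|_A$. We write $\|\cdot\|_\bullet$ for either of the two new norms.

Short projections are contractions in both norms. The norm $\|w_1w_2\|_\circ$ is bounded by $\|w_1\|_A\|w_2\|_\circ$, and also by $\Lambda\|w_1\|_\circ\|w_2\|_\circ$. It follows that
$$\|w_1w_2\|_\bullet\le\|w_1\|_*\|w_2\|_\bullet.\tag{14}$$
In particular, $\|\cdot\|_*$ is a Banach algebra norm.

Put $w_{(j)}=P_{[jQ,(j+1)Q)}w$ and $[w]=\|w\|_*+Q^{-2}\|w''\|_*$. Summation by parts gives
$$\|u'\|_*\le2q\|u\|_*\quad(u\in\mathcal T_q),\qquad\|w_{(j)}\|_*\le C[w]/(1+j^2).\tag{15}$$
For a trigonometric polynomial $\xi$, let $\beta_\bullet=\sum_j\|\xi_{(j)}\|_\bullet/(1+j^2)$. If $S\subset[-KQ,KQ]$, only products $\xi_{(i)}w_{(j)}$ with $|i+j|\le K+2$ contribute to $P_S(\xi w)$. Thus
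$$\|P_S(\xi w)\|_\bullet\le C_K\beta_\bullet[w].\tag{16}$$

**LEMMA 5.** *Let $f_0>0$ with $\|f_0\|_A<\infty$. Let $I=I_0+\xi$ be even and nonnegative, and put*
$$a_q=\|I_0-f_0\|_A+\|f_0-P_qf_0\|_A .$$
*There are $q_0,c,C$, depending only on $f_0$, such that if $q\ge q_0$ and $a_q+\beta_*\le c$, then Theorem 2[i] and the convergence in Theorem 2[ii] hold. Moreover, $\hat f_q=\hat\sigma^2|\hat\theta|^2$ satisfies*
$$\|\hat f_q-f_0\|_\bullet\le C(a_q+\beta_\bullet),\qquad\|\hat\sigma\hat\theta-\sigma_0\psi\|_\infty\le C(a_q+\beta_*).\tag{17}$$

**PROOF OF LEMMA 5.** Put $\mathcal L_fu=P_q(uf^{-2})$ for $u\in\mathcal T_q$. We invert this operator by the finite-section argument of Baxter (1963).

Let $\phi$ be the Taylor polynomial of degree $q$ of $\sigma_0^2\psi^2$. For large $q$ it has no zeros in the closed disc. Also $\|\phi\|_A\le C$ and $\||\phi|^{-2}-f_0^{-2}\|_A\to0$. For $u\in\mathcal T_q$, write $u|\phi|^{-2}=h+h_++h_-$, with frequencies in $[-q,q]$, $(q,\infty)$ and $(-\infty,-q)$ respectively.

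Neither $u/\bar\phi$ nor $\phi h_-$ has frequencies above $q$. Hence $\phi h_+=-P_{(q,2q]}(\phi h)$. Together with the symmetric identity, this gives
$$u=|\phi|^2h-\bar\phi P_{(q,2q]}(\phi h)-\phi P_{[-2q,-q)}(\bar\phi h).$$
Thus $\|u\|_\bullet\le3\|\phi\|_A^2\|h\|_\bullet$.

Let $\bar f=P_qf_0$, and let $\mathcal B$ be the set of real, even $f\in\mathcal T_q$ with $\|f-\bar f\|_*\le c_1$. Take $c_1$ small and $q_0$ large. By (14) and Neumann series, each $f\in\mathcal B$ satisfies $f\ge\frac12\min f_0$ and $\|1/f\|_*\le C$, and $\mathcal L_f^{-1}$ is bounded by $C$ in both norms. By (15), for $f,g\in\mathcal B$,
$$[f^{-1}]+[f^{-2}]\le C,\qquad[f^{-2}-g^{-2}]+[\log(f/g)]\le C\|f-g\|_* .\tag{18}$$

The scoring map is $\mathcal Mf=\mathcal L_f^{-1}P_q(If^{-2})$. It satisfies
$$\mathcal Mf-\bar f=\mathcal L_f^{-1}P_q\{(I-\bar f)f^{-2}\},\qquad \mathcal Mf-\mathcal Mg=\mathcal L_f^{-1}P_q\{(I-\mathcal Mg)(f^{-2}-g^{-2})\}.$$
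Separate $\xi$ from $I$ in each identity, and use (14), (16) and (18). This gives, in turn,
$$\|\mathcal Mf-\bar f\|_\bullet\le C(a_q+\beta_\bullet),\qquad\|\mathcal Mf-\mathcal Mg\|_*\le C(a_q+\beta_*)\|f-g\|_* .$$
For small $c$, the map $\mathcal M$ sends $\mathcal B$ into the concentric ball of half the radius and has Lipschitz constant at most $1/2$. Also $f^{(1)}=P_qI\in\mathcal B$. The iterates therefore converge geometrically to a solution $\hat f_q$ of (2), which satisfies the first bound in (17).

By (3), this solution has $L\le Cq$. Take $l=\lceil K(1/4)L\rceil\le CQ$. A trapezoidal sum is an average of partial sums, so (16) gives
$$\tau_l\le\max_{k\le2l}\big\|P_{[1,k]}\{(I-\hat f_q)/\hat f_q\}\big\|_*\le C(a_q+\beta_*).$$
After reducing $c$, this is at most $1/4$. By Theorem 1, $\hat f_q$ is the unique global minimizer.

Finally, let $w=\log(\hat f_q/\bar f)$. By (15) and (18), $\sum_j\|w_{(j)}\|_\infty\le C(a_q+\beta_*)$. Also $\|\log(\bar f/f_0)\|_A\le Ca_q$. Taking analytic parts and exponentiating proves the second bound in (17). □

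**PROOF OF COROLLARY 1.** Take $I=I_0=f_0$ and $\xi=0$. The proof of Lemma 5 applies with $\|\cdot\|_A$ in place of both norms. It gives uniqueness, and shows that the minimizer is within $C\sum_{k>q}|\gamma_k|$ of $f_0$ in $\|\cdot\|_A$. The logarithm, the analytic projection and the exponential are locally Lipschitz in this algebra, so $\|\theta_q-\psi\|_A$ obeys the same bound. Finally, $\sum_{k>q}|\gamma_k|\le\sigma_0^2\|\psi\|_A\sum_{j>q}|\psi_j|$. □

From now on, $I_0=\sum_{|k|<n}(1-|k|/n)\gamma_kz^k$ and $\xi=I-I_0$. The moment calculation in the next proof is standard; compare Xiao and Wu (2012).

**LEMMA 6.** *Under Assumption A, uniformly in $j$ and in $Q$ with $r_n(Q)\le1$,*
$$E\|\xi_{(j)}\|_A\le CQn^{-1/2},\qquad E\|\xi_{(j)}\|_\circ\le Cr_n(Q).$$

**PROOF OF LEMMA 6.** Take $\mu=0$. For a function $V$ of the $\epsilon_i$, let $V^{(i)}$ be its value after replacing $\epsilon_i$ by an independent copy. For $s\ge2$, Burkholder's inequality gives $\|V-EV\|_s^2\le C_s\sum_i\|V-V^{(i)}\|_s^2$. With Young's convolution inequality, and $|\cdot|$ the Euclidean norm, this yields
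$$\Big\|\sum_tc_tX_t\Big\|_p\le C|c|.\tag{19}$$
In particular, centring at $\bar X$ changes each $\hat\gamma_k$ by $O(1/n)$ in $L^1$. This contributes $O(Q/n)$ to both bounds, so we may omit the centring.

For $V=\sum_{s,t=1}^nc_{t-s}X_sX_t$, Hölder's inequality and (19) give $\|V-V^{(i)}\|_{p/2}\le C|c|\sum_{s=1}^n\delta_p(s-i)$. Hence
$$\Big\|\sum_kc_k(\hat\gamma_k-E\hat\gamma_k)\Big\|_{p/2}\le C|c|n^{-1/2}.\tag{20}$$
Taking a single nonzero $c_k$ proves the first assertion.

Every subinterval of a block of length $Q$ is a union of dyadic intervals, with at most two of each length $h$. For a dyadic interval $S$ of length $h$, Bernstein's inequality bounds $\|P_S\xi\|_\infty$ by twice the maximum modulus over $O(h)$ equispaced points. Thus each length $h$ involves $O(Q)$ random variables. By (20), their expected maximum modulus is at most $CQ^{2/p}(h/n)^{1/2}$.

In the Gaussian case, these variables are centred quadratic forms in independent standard normals, with Frobenius norm $O\{(h/n)^{1/2}\}$ and operator norm $O(h/n)$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the expected maximum by
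$$C\{h\log(2Q)/n\}^{1/2}+Ch\log(2Q)/n .$$
In either case, summing over $h=1,2,4,\dots,Q$ proves the second assertion. □

**PROOF OF THEOREM 2.** The quantities $\beta_\bullet$ depend on $q$ only through $Q$. By Lemma 6,
$$E\beta_\circ\le Cr_n(Q),\qquad E\beta_*\le C\min\{Qn^{-1/2},\,r_n(Q)\log(2Q)\}.$$
Summing over the powers of two below $2\bar q_n$ shows that $\max_{q\le\bar q_n}\beta_*\to_P0$. Also $a_q\le Cq/n+4\sum_{k>q}|\gamma_k|$. After increasing $q_0$, Lemma 5 therefore applies to all the stated orders with probability tending to one.

The bound (5) follows from (17), the inequality $\rho\{\Sigma_n(w)\}\le\|w\|_\infty$, and the lower bounds on $f_0$ and $\hat f_q$.

For the operation count, compute the $\hat\gamma_k$ once by the fast Fourier transform. For $f\in\mathcal B$, Bernstein's inequality shows that $f^{-2}$ is analytic and bounded in a strip of width $c/q$. Its Fourier coefficients are therefore $O(e^{-c|k|/q})$. Transforms of length $O\{q\log(n/\eta)\}$ give the entries of the system (4) to within $\eta n^{-3}$.

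That system is positive definite and Toeplitz, with bounded condition number. Conjugate gradients solve it to the same accuracy with $O\{\log(n/\eta)\}$ fast multiplications. Each scoring step thus costs $O\{q\log^2(n/\eta)\}$ and has error $O(\eta/n)$ in $\|\cdot\|_A$. Since $\mathcal M$ is a contraction, $O\{\log(2/\eta)\}$ such steps suffice. □

**PROOF OF THEOREM 3.** A Gaussian process satisfying Assumption A satisfies it for every $p$, through its Wold representation. It is therefore enough to treat finite $p$. We work on the event of Theorem 2 with $f_1=\hat f_q$, so that $L\asymp q$.

*Step 1: comparison near $f_0$.* Let $f\in\mathcal T_q$ be complex valued with $\|f-f_0\|_\infty\le\frac12\min f_0$. Then $w=1-f/\max f_0$ satisfies $\|w\|_\infty\le\lambda$ for a fixed $\lambda<1$. The matrix $\Sigma_n(w)^j-\Sigma_n(w^j)$ has norm at most $2\lambda^j$. Its entries vanish unless both indices lie within $jq$ of an end of the sample.

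Expanding the inverse and the logarithm in powers of $w$ extends $\ell-nW$ holomorphically to these $f$, with
$$|\ell(f)-nW(f)|\le C\sum_{j\ge1}\lambda^j\Big(q+\sum_{t:\,\min(t,n+1-t)\le jq}x_t^2\Big)=O_P(q).\tag{21}$$
On a smaller ball, Cauchy's estimates show that the $k$th derivative of $\ell/n-W$ in direction $u$ is $O_P(q/n)\|u\|_\infty^k$, uniformly, for $k=1,2$.

The second derivative of $W$ is $\int(2If^{-3}-f^{-2})u^2$. Choose a fixed trigonometric polynomial $w_0$ and a small $c_2>0$ such that $\frac34f_0^{-3}\le w_0\le f^{-3}$ on the set $\mathcal N$ of real, even $f\in\mathcal T_q$ with $\|f-f_0\|_\infty\le c_2$. For large $q$, since $I\ge0$,
$$\int If^{-3}u^2\ge\int Iw_0u^2=\int(P_{3q}I)w_0u^2 .$$
Lemma 6 gives $\|P_{3q}I-f_0\|_\infty\to_P0$. With probability tending to one, the second derivative of $W$ on $\mathcal N$ is therefore at least $c\|u\|_2^2\ge c\|u\|_\infty^2/(2q+1)$. Since $q^2/n\to0$, the function $\ell$ is then strictly convex on $\mathcal N$.

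*Step 2: comparison for arbitrary $f$.* Let $f\in\mathcal F_q$, and let $\tilde f=\tilde\sigma^2|\tilde\theta|^2$ and $\mathcal E$ be as in (13). Put $h=\min(1+q\mathcal E,q)$. We show that, uniformly in $f$,
$$n^{-1}x^{\mathsf T}\Sigma_n(\tilde f)^{-1}x\ge\{1-o_P(1)h/q\}\int I/\tilde f.\tag{22}$$

By (7), $\big|\log|\tilde\sigma\tilde\theta|\big|\le C(1+q\mathcal E)$ on $|z|=r$. The radial derivative of $\log|\tilde\theta|^2$ is $(q-b)/|z|$, and $b$ is positive and harmonic for $|z|<1+\varepsilon y$. By (8) and Harnack's inequality, the same bound on $\log|\tilde\sigma\tilde\theta|$ holds for $r\le|z|\le1+\varepsilon y/2$. Bounding each factor separately also gives $\big|\log|\tilde\theta|\big|\le Cq\log n$ there.

The oscillation of $\log|\tilde\theta|$ on this annulus is thus at most $Ch\log n$. It follows that the $k$th Fourier coefficient of $1/\tilde f$ is at most $\exp(Ch\log n-c|k|/q)/\max\tilde f$ in modulus. For a suitable power of two $d\asymp qh\log n$, the polynomial $w=P_d(1/\tilde f)$ therefore satisfies $|w\tilde f-1|\le1/n$.

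All these degrees are bounded by some $\bar d\asymp q^2\log n$. The condition on $a$ gives $\bar d^{\,1+4/p}=O(n^{1-c})$ for some $c>0$.

Write $x=x_{\rm in}+x_{\rm out}$, where $x_{\rm out}$ retains the first and last $d$ entries. Put $\Psi=\Sigma_n(w)$, which is nonnegative definite. Insert $s=\Psi x_{\rm in}$ into the inequality $x^{\mathsf T}\Sigma^{-1}x\ge2x^{\mathsf T}s-s^{\mathsf T}\Sigma s$. Filtering $x_{\rm in}$ by $w$ stays within the sample, so
$$\begin{aligned}x^{\mathsf T}\Sigma_n(\tilde f)^{-1}x&\ge2x^{\mathsf T}\Psi x_{\rm in}-(1+1/n)x_{\rm in}^{\mathsf T}\Psi x_{\rm in}\\&\ge(1-2/n)x^{\mathsf T}\Psi x-2x_{\rm out}^{\mathsf T}\Psi x_{\rm out}.\end{aligned}$$

Apply (19) to each end of the sample at $O(d)$ equispaced frequencies. The supremum of the Fourier transform of $x_{\rm out}$ then has $L^p$ norm $O(d^{1/2+1/p})$. With probability tending to one, its square is at most $d^{1+2/p}\log^2n$ for every power of two $d\le\bar d$.

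Lemma 6 gives $\|P_{\bar d}I-f_0\|_\infty\to_P0$. Hence $\int Iw\ge c\int w$ for all the polynomials $w$ above, with probability tending to one. Consequently,
$$\frac{x_{\rm out}^{\mathsf T}\Psi x_{\rm out}}{x^{\mathsf T}\Psi x}\le\frac{Cd^{1+2/p}\log^2n}{n}=o(h/q).$$
Since $x^{\mathsf T}\Psi x=n\int Iw\ge(n-1)\int I/\tilde f$, this proves (22).

*Step 3: conclusion.* Finite-past prediction variances are at least the innovation variance, so $\log\det\Sigma_n(f)\ge n\int\log f$. Also $\Sigma_n(f)\le\Sigma_n(\tilde f)$ and $|\int\log f|\le C(1+\mathcal E)$. Combining (13) and (22) gives, uniformly in $f$ and with probability tending to one,
$$\ell(f)/n\ge W(\hat f_q)+c\mathcal E-o_P(1/q).$$
By (21), $\ell(\hat f_q)/n=W(\hat f_q)+o_P(1/q)$. Thus $q\mathcal E=o_P(1)$ uniformly over the $f$ with $\ell(f)\le\ell(\hat f_q)$. For such $f$, Lemma 4[i] gives $\tilde f=f$, and (7) and (10) give $\|f-\hat f_q\|_\infty=o_P(1)$.

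All these $f$ therefore lie in the compact convex set $\mathcal N$, so a unique global minimizer exists. With $u=\check f_q-\hat f_q$, Step 1 gives
$$c\|u\|_\infty^2/q\le W(\check f_q)-W(\hat f_q)\le O_P(q/n)\|u\|_\infty,$$
which is the stated rate. □

**PROOF OF THEOREM 4.** By (17) and the uniformity in the proof of Theorem 2, $\|\hat\sigma\hat\theta-\sigma_0\psi\|_\infty\to_P0$. Hence also $\|1/\hat\theta-1/\psi\|_\infty\to_P0$.

Let $e_t$ be the Wold innovations. The $\ell^2$ operator norm of a filter is the supremum of its transfer function, and $1/\psi$ has summable coefficients. It follows that $n^{-1}\sum_{t\le n}(\hat e_t-e_t)^2\to_P0$. By the ergodic theorem, the quadratic Wasserstein distance $d_n$ between the conditional law of $Z_t^*$ and the law of $\tilde Z_t$ tends to zero in probability.

Couple the pairs $(Z_t^*,\tilde Z_t)$ optimally, and independently over $t$. For every unit vector $c$,
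$$\Big[E^*\Big\{\sum_tc_t(Y_t^*-\tilde Y_t)\Big\}^2\Big]^{1/2}\le\|\hat\sigma\hat\theta-\sigma_0\psi\|_\infty+\sigma_0\|\psi\|_\infty d_n .$$
This proves the first assertion. By Theorem 3 of Wu (2005), both $n^{1/2}(\bar X-\mu)$ and $n^{-1/2}\sum_{t\le n}\tilde Y_t$ converge in law to $\mathrm N\{0,f_0(0)\}$. Taking $c_t=n^{-1/2}$ and applying Pólya's theorem proves the second. □
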